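# The Price of Depth in the Generalization Error of the Deep Ritz Method with Smooth Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of residual blocks affects the error of the Deep Ritz method for $-\Delta u=1$ in the unit ball of $\mathbb R^d$. The networks have unlimited width and a $C^\infty$ approachable activation function with bounded derivatives, such as Gelu, Swish or tanh. A product formed from the Frobenius norms of their weights is bounded by a fixed power $d^q$, $q\ge4$. We take $n=d^\kappa$ sample points and let first $d$ and then $\kappa$ tend to infinity. With probability tending to one, every global minimizer of the sampled loss, up to tolerance $1/n$, has squared gradient error $d^{(1+o(1))e}/n$. Here $e=(\kappa/L)^{L/(L+1)}$ for $L$ blocks, and $e=2\kappa/(5\log_2\kappa)$ for unlimited depth. In this regime every additional block increases the error, but the rate stays close to $1/n$ at all depths. The proof rests on matching upper and lower bounds for covering numbers.

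**AMS subject classifications:** 65N15, 65C05, 68T07, 41A46

**Key words:** Deep Ritz method, Poisson's equation, residual neural networks, weight decay, metric entropy, generalization.

## 1 Introduction

Residual networks are attractive for the Deep Ritz method [2] because they can be trained at great depth. This article asks what that depth costs in accuracy. We use the model problem of Siipola [1], Poisson's equation in a ball, and estimate the error of the minimizing network from both sides.

### 1.1 Deep Ritz method

Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$. Let $X$ and $Y$ be uniform on $\Omega$ and $\partial\Omega$. For $-\Delta u=f$ with zero boundary values, the penalized Ritz energy divided by $|\Omega|$ is

$$\mathcal L_\lambda(u)=\mathbb E\Big[\tfrac12|\nabla u(X)|^2-f(X)u(X)\Big]+\frac{\lambda d}2\,\mathbb E\,u(Y)^2 .$$

With independent copies $X_i$ and $Y_i$, the loss used in training is

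$$\widehat{\mathcal L}_\lambda(u)=\frac1n\sum_{i=1}^n\Big[\tfrac12|\nabla u(X_i)|^2-f(X_i)u(X_i)+\frac{\lambda d}2u(Y_i)^2\Big].$$

As in [1], we take $f=1$ unless stated otherwise. The solution is then $u^*=(1-|x|^2)/(2d)$, and $\mathcal L_\lambda$ is minimized by $u_\lambda=u^*+1/(\lambda d)$.

A *Deep Ritz solution* in a class $\mathcal F$ is any $\widehat u\in\mathcal F$ with $\widehat{\mathcal L}_\lambda(\widehat u)\le\inf_{\mathcal F}\widehat{\mathcal L}_\lambda+1/n$. We measure its error by

$$\mathcal E(\widehat u)=\mathbb E_X|\nabla\widehat u(X)-\nabla u^*(X)|^2 .$$

### 1.2 Error analysis

The usual analysis controls $\mathcal E(\widehat u)$ through the statistical error $\sup_{\mathcal F}|\mathcal L_\lambda-\widehat{\mathcal L}_\lambda|$. For networks of bounded path norm, [1] states a bound $C/\sqrt n$, in which $C$ is independent of the width and may grow exponentially with the number of blocks. An upper bound of this kind leaves open whether $1/\sqrt n$ is the true order of the error, and whether depth really does harm.

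We answer both questions for a constraint of weight decay type, in high dimension and with polynomially many samples. The statistical error has a bound $C/\sqrt n$ that is independent of depth (Corollary 2.3). The error $\mathcal E(\widehat u)$ is much smaller, and it does depend on depth. Its exponent is governed by

$$e_L(\kappa)=\Big(\frac\kappa L\Big)^{L/(L+1)}\quad(L<\infty),\qquad e_\infty(\kappa)=\frac{2\kappa}{5\log_2\kappa}. \tag{1.1}$$

The main result is Theorem 2.2. Section 2 contains the statements and Section 3 compares them with earlier work. The longer proofs are in the appendices.

## 2 Results

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Activation functions

**Definition 2.1.** A function $\sigma\in C^\infty(\mathbb R)$ is *smooth approachable* if it is not affine, each derivative of order at least one is bounded, and $\int|\sigma''(t)|(1+|t|)\,dt<\infty$.

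The integral condition is the one used in [1, 3]. Gelu, Swish, softplus and tanh are examples. Throughout, $\sigma$ is a fixed smooth approachable function, and $\gamma=\max(1,\sup|\sigma'|,\sup|\sigma''|)$.

### 2.2 Architectures and norms

**Definition 2.2.** A residual network with $L$ blocks is

$$h_0=Vx,\qquad h_l=h_{l-1}+U_l\sigma(W_lh_{l-1}+b_l),\qquad u(x,\theta)=a^Th_L+b .$$

The widths and the biases are arbitrary. Put

$$\pi_l=\|U_l\|_F^2+\|W_l\|_F^2,\qquad \|\theta\|=(1+|a|)(1+\|V\|_F)\prod_{l=1}^L(1+\pi_l).$$

The class $\mathcal F_Q^L$ consists of the networks with at most $L$ blocks and $\|\theta\|\le Q$. We set $\mathcal F_Q^\infty=\bigcup_L\mathcal F_Q^L$. The entries of $V$, $U_l$ and $W_l$ are called the *hidden weights*.

### 2.3 Covering numbers

Let $\mathcal N(\mathcal F,\epsilon)$ be the covering number of $\mathcal F$ in the seminorm $\sup_\Omega|\nabla u|$. This seminorm dominates the standard deviation of $u(X)$.

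**Theorem 2.1.** *Let $q\ge4$, $L\in\{1,2,\dots,\infty\}$ and $0<\eta<1$. For every sufficiently large fixed $\kappa$, the following hold for all sufficiently large $d$.*

*(a) $\ln\mathcal N(\mathcal F^L_{d^q},d^{-\kappa/2})\le d^{(1+\eta)e_L(\kappa)}$.*

*(b) The class $\mathcal F^L_{d^q}$ contains at least $\exp(d^{(1-\eta)e_L(\kappa)})$ networks whose pairwise differences have standard deviation greater than $4d^{-\kappa/2}$. In each of them the squares of the weights, biases excluded, sum to at most $2$.*

*Proof.* Part (a) is proved in Appendix A and part (b) in Appendix B. □

**Corollary 2.1.** *For every $L<\infty$ and $q\ge4$ there is $\kappa$ with the following property. For all large $d$, some network with $L+1$ blocks and squared weights summing to at most $2$ has mean square distance at least $d^{-\kappa}$ from $\mathcal F^L_{d^q}$.*

*Proof.* Otherwise each network from part (b) at depth $L+1$ lies within standard deviation $2d^{-\kappa/2}$ of a center from part (a) at depth $L$. These centers are distinct. This is impossible for large $\kappa$, because $e_L(\kappa)=o(e_{L+1}(\kappa))$. □

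**Corollary 2.2.** *For every $\delta>0$ there is $C=C(\sigma,\delta)$ such that*

$$\ln\mathcal N(\mathcal F_Q^\infty,\epsilon)\le(dQ)^C\epsilon^{-\delta}\qquad\text{for all }d\ge2,\ Q\ge1,\ 0<\epsilon\le1 .$$

*Proof.* Use part (a) with $q=4$, $\eta=1/2$ and $\kappa$ so large that $4e_\infty(\kappa)\le\delta\kappa$. It holds in all dimensions beyond some $d_0$. Apply it in dimension $d'=\lceil\max(d,Q,d_0,\epsilon^{-2/\kappa})\rceil$, and restrict the cover to a $d$-dimensional coordinate subspace. □

### 2.4 Statistical and generalization errors

**Corollary 2.3.** *There is $C=C(\sigma)$ such that, for all $d\ge2$, $Q\ge1$, $n\ge1$, $\lambda>0$ and measurable $f$ with $|f|\le1$,*

$$\mathbb E\sup_{u\in\mathcal F_Q^\infty,\ |u(0)|\le Q}|\mathcal L_\lambda(u)-\widehat{\mathcal L}_\lambda(u)|\le\frac{(1+\lambda)(dQ)^C}{\sqrt n}.$$

*Proof.* The chain rule gives $|\nabla u|\le Q^\gamma$. Hence the integrands are bounded, and Lipschitz in $(u,\nabla u)$, with constants $(1+\lambda)(dQ)^C$. For a class bounded by $b$ with uniform covering numbers $N(\epsilon)$, Dudley's inequality [18] bounds the expected deviation by $Cn^{-1/2}\int_0^b\sqrt{1+\ln N(\epsilon)}\,d\epsilon$. Use Corollary 2.2 with $\delta=1$ and a grid for $u(0)$. □

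**Theorem 2.2 (Error of the Deep Ritz solution).** *Let $q\ge4$, $L\in\{1,2,\dots,\infty\}$ and $0<\eta<1$. There is $\kappa_0=\kappa_0(\sigma,q,L,\eta)$ such that the following holds for every fixed $\kappa\ge\kappa_0$. Let $f=1$, $n=\lceil d^\kappa\rceil$ and $0<\lambda\le n$. With probability tending to one as $d\to\infty$, every Deep Ritz solution $\widehat u$ in $\mathcal F^L_{d^q}$ satisfies*

$$\frac{d^{(1-\eta)e_L(\kappa)}}n\ \le\ \mathcal E(\widehat u)\ \le\ \frac{d^{(1+\eta)e_L(\kappa)}}n .$$

*Proof.* See Appendix C. □

**Remark 2.1.** The proof uses only that the class lies in some $\mathcal F^L_{d^q}$ and contains the networks of Lemma B.1, with arbitrary output bias. So the theorem also covers two plain weight decay constraints:

- For finite $L$, bound the sum of all squared weights by $d^8$.
- For $L=\infty$, bound the sum of the squared hidden weights by any number in $[1,\ln d]$, and bound $|a|$ by $d^4$.

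## 3 Literature and discussion

The closest work is [1], which supplies the problem, the architecture and the question about depth. Its argument applies the contraction lemma to the Ritz integrand. That integrand involves $\nabla u$ and is not a function of the value of $u$, so we cover the gradients directly instead. Our constraint differs from the path norm of [1], and we make no claim about path norm balls.

For the Deep Ritz method, [4] treats shallow networks and Barron solutions, and [5] obtains localized rates for networks of controlled size. The width-independent rate in [6] is $n^{-1/2-1/(6d+2)}$, for shallow Relu networks. These works cover far larger sets of solutions than ours. They do not determine the error of the minimizer as a function of depth.

Size-independent bounds for function values appear in [3, 7, 8]. Smooth activations allow the Frobenius norm to be replaced by the spectral norm in shallow networks [9]. They also give optimal rates at constant depth when the width is chosen according to $n$ [11]. For Relu classes of path norm type, [10] finds that the entropy exponent in high dimension is nearly the same at every depth. Theorem 2.1 shows different behavior under Frobenius constraints with smooth activations, where every depth has its own exponent. The compression bounds of [12] assume that the hidden layers are nearly of low rank. We derive such a property from the constraint. The regime $n=d^\kappa$ is familiar from kernel methods [13].

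The exponents (1.1) come from a multiplication scheme. If block $l$ multiplies $m_l$ features, the network produces polynomials of degree $\mu=\prod m_l$, at amplitude about $d^{-\mu\sum(m_l+1)/2}$. When this amplitude exceeds $n^{-1/2}$, the minimizer can fit the quadrature noise in about $d^\mu$ directions. At fixed depth the best $m_l$ are equal. At unlimited depth the best choice is $m_l=4$, which minimizes $(m+1)/\ln m$ over the integers. Appendix A shows that no network does better to leading order.

Several ingredients are borrowed:

- truncating products along a hyperbolic cross [14];
- the dyadic splitting of a triangular matrix [15];
- building polynomials from finite differences of $\sigma$ [16];
- locating a minimizer by comparing the minimal loss with local fluctuations [17].

Theorem 2.2 has clear limits. It is an iterated limit, and $\kappa_0$ may be large. It concerns global minimizers, so it does not exclude that early stopping does better. Activations of finite smoothness, including the polynomially smoothed Relu of [1], are not covered.

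# Appendices

## A Proof of the upper bound for covering numbers

Let $Q=d^q$ and $d\to\infty$. Constants in $O(\cdot)$ may depend on the fixed parameters, but never on $d$ or on the network. The parts of a partition of the class are called *cells*.

For $g\in C^1(\overline\Omega,\mathbb R^D)$ put $\|g\|=\sup|g|+\sup|\partial g|$, where $\partial$ ranges over the derivatives in unit directions. Then $\|g\otimes g'\|\le\|g\|\|g'\|$. Given a linear space $F$ of scalar functions, we call $g$ *$\epsilon$-close to $F$* if $\|g-\tilde g\|=O(\epsilon)$ for some $\tilde g$ with all components in $F$.

The volume bound for coverings of finite-dimensional balls gives the following fact.

**(V)** Suppose that each network of a cell determines a function with $M$ components and norm $d^{O(1)}$, which is $d^{-t}$-close to a common space $F$. Then the cell splits into $\exp O(M\dim F\ln d)$ cells on which this function has diameter $O(d^{-t})$.

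### A.1 Reduced form of a network

Write the argument of $\sigma$ in neuron $k$ as $\beta_k+z_k(x)$, with $z_k(0)=0$. Set

$$\rho_k(t)=\sigma(\beta_k+t)-\sigma(\beta_k)-\sigma'(\beta_k)t,\qquad y=\rho(z)=(\rho_k(z_k))_k .$$

Since $|\rho_k'|\le2\gamma$ and $|\rho_k''|\le\gamma$,

$$\|\rho(z)-\rho(\tilde z)\|\le\gamma(2+\|\tilde z\|)\|z-\tilde z\|. \tag{A.1}$$

On an interval $|t|\le R$, the function $\rho_k'$ is $2\gamma$-Lipschitz in $\beta_k$. By the integral condition, it is $O(1/(|\beta_k|-R))$ there when $|\beta_k|>R$. This gives a second fact.

**(R)** On an interval of length $d^{O(1)}$ about zero, the possible functions $\rho_k'$ fall into $d^{O(1)}$ classes of any prescribed diameter $d^{-K}$.

Let $\bar h_l=h_l-h_l(0)$, and let $[l]$ denote the neurons of block $l$. Then

$$z_{[l]}=W_l\bar h_{l-1},\qquad \bar h_l=T_l\bar h_{l-1}+U_ly_{[l]},\qquad T_l=I+U_l\operatorname{diag}(\sigma'(\beta_k))W_l. \tag{A.2}$$

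Unrolling this recursion gives

$$z=A_0x+Ay,\qquad u-u(0)=a_0^Tx+a_1^Ty .$$

The blocks of $A$ are $A_{li}=W_lT_{l-1}\cdots T_{i+1}U_i$ for $i<l$, and zero otherwise.

**Lemma A.1.** *There is an integer $p\ge1$, depending only on $\sigma$ and $q$, such that every network in $\mathcal F_Q^\infty$ has the following properties.*

*(i) The norms of $T_l,A_0,A,a_0,a_1,z,y$ and the numbers $Q(1+\|\bar h_l\|)$ are $O(d^p)$. So is the operator norm of $(I-A_{HH}\Lambda)^{-1}$, for every set $H$ of neurons and every diagonal $\Lambda$ with entries in $[-2\gamma,2\gamma]$.*

*(ii) For each fixed $K$ there are matrices with $\|B\|_F=O(d^p)$ and $\|S\|_F\le1$ such that $g=S(x,y)$ satisfies $\|g\|\le1$ and $\|y-\rho(Bg)\|=O(d^{-K})$.*

*Matrix norms in (i) are operator norms.*

*Proof.* (i) We have $\sum\pi_l\le Q$, and $\prod(1+t\pi_l)\le Q^t$ for $t\ge1$. So every product of consecutive $T_l$ has norm at most $Q^\gamma$. This bounds $A_0,A,a_0,a_1$ by powers of $Q$.

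The equation $\zeta=w+A\Lambda\zeta$ means that $\zeta_{[l]}=w_{[l]}+W_ls_{l-1}$, where $s_0=0$ and $s_l=T_ls_{l-1}+U_l\Lambda_l\zeta_{[l]}$. Hence

$$|s_l|\le(1+3\gamma\pi_l)|s_{l-1}|+2\gamma\|U_l\|_F|w_{[l]}| .$$

By Cauchy–Schwarz, $|s_l|\le2\gamma Q^{3\gamma+1/2}|w|$ and $|\zeta|\le(1+2\gamma Q^{3\gamma+1})|w|$. Taking $\Lambda$ and $w$ supported on $H$ gives the bound for the inverse. At each point, $y=\Lambda z$ and $\partial y=\Lambda'\partial z$ with such diagonal matrices. This bounds $z$, $y$ and $\bar h_l$.

(ii) Call $\sum_{l\in I}\pi_l$ the mass of an interval $I$ of blocks. Choose $l_0\in I$ so that the parts of $I$ before and after $l_0$ each have at most half of this mass.

The pairs $i<l$ in $I$ that do not lie within one part form two rectangles, $i<l_0\le l$ and $i=l_0<l$. On each rectangle, $A$ is a block column times a block row. On the first one, for example,

$$A_{li}=(W_lT_{l-1}\cdots T_{l_0})(T_{l_0-1}\cdots T_{i+1}U_i).$$

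So each rectangle has nuclear norm at most $Q^{2\gamma}$ times the mass of $I$.

Start from the interval of all blocks and repeat in both parts, for $r$ generations. The removed rectangles have total nuclear norm at most $2rQ^{2\gamma+1}$. What remains is block diagonal, with operator norm at most $2^{-r}Q^{\gamma+1}$. The matrix $A_0$ is also a product of two matrices of Frobenius norm $Q^{O(1)}$.

Take $r$ to be a large multiple of $\ln d$. The singular value decomposition then gives $(A_0,A)=BS$, up to an error smaller than any prescribed power of $d$. Both Frobenius norms are $O(d^{p'})$, with $p'$ depending only on $\sigma$ and $q$. Divide $S$, and multiply $B$, by $(1+\|S\|_F)(1+\|(x,y)\|)$. Then apply (A.1). □

From now on $c=10p+2$.

### A.2 The neurons with small weights

Fix an integer $j\ge1$ and a real $\nu\ge0$. Let $\|g\|\le1$ and $\|B\|_F=O(d^p)$. Suppose that $g$ is $d^{-i}$-close to $F_i$ for $1\le i<j$, where the spaces $F_i$ increase and $\dim F_i=O(d^{\phi(i)})$.

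For $m\ge2$ and $t\le j$, let $G(m,t)$ be the span of the products $F_{i_1}\cdots F_{i_m}$ with $i_1+\dots+i_m\le t$. Put

$$G=\sum_{m=2}^jG(m,j-(m-1)\nu),\qquad G^-=\sum_{m=2}^jG(m,j-(m+1)\nu),$$

$$\chi(t)=\max\Big\{\sum_{s=1}^m\phi(i_s):\ m\ge2,\ i_s\ge1,\ \sum_{s=1}^m i_s+(m+1)\nu\le t\Big\},$$

with $\max\emptyset=0$. Then $\dim G=O(d^{\chi(j+2\nu)})$ and $\dim G^-=O(d^{\chi(j)})$.

Let $H$ index the $M=\lceil d^{2\nu+2c}\rceil$ longest rows of $B$. We add neurons with zero weights if necessary.

**Lemma A.2.** *There are matrices $R_m$ such that*

$$\Big\|\rho(Bg)_{H^c}-\sum_{m=2}^jR_mg^{\otimes m}\Big\|=O(d^{-j-8p}),\qquad \|R_m\|_F=O(d^{-8p-m-(m-1)\nu}).$$

*Moreover, $g^{\otimes m}$ is $d^{m-t}$-close to $G(m,t)$. In particular, each $R_mg^{\otimes m}$ is $d^{-j-8p}$-close to $G$, and so is $\rho(Bg)_{H^c}$.*

*Proof.* For $k\notin H$, the row $B_k$ has length at most $\|B\|_FM^{-1/2}=O(d^{p-c-\nu})$. For $m\ge2$ it follows that

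$$\Big(\sum_{k\notin H}|B_k|^{2m}\Big)^{1/2}=O(d^{p+(m-1)(p-c-\nu)})=O(d^{-8p-m-(m-1)\nu}).$$

Let $R_m$ have the rows $\sigma^{(m)}(\beta_k)B_k^{\otimes m}/m!$. The Taylor remainder of neuron $k$ has norm $O(|B_k|^{j+1})$. The two estimates follow.

Let $g_i$ be the approximant of $g$ with components in $F_i$, and set $g_0=0$ and $g_j=g$. Then $g=\sum_{i=1}^j\Delta_i$, where $\Delta_i=g_i-g_{i-1}$ has norm $O(d^{1-i})$. Expand $g^{\otimes m}$. A term with $\sum i_s\le t$ has all $i_s<j$, so its components lie in $G(m,t)$. Every other term has norm $O(d^{m-t})$. □

### A.3 A fixed number of blocks

We prove the following statement by induction on $l\le L$.

*There are nondecreasing functions $\phi_l,\psi_l$ such that, for every $J$, the class $\mathcal F_Q^L$ splits into $\exp O(d^{\psi_l(J)})$ cells with the following property. Each cell has increasing spaces $F_j^l$, $j\le J$, of dimension $O(d^{\phi_l(j)})$, to which $\bar h_l$ is $d^{-j}$-close. For $l\ge1$, both $\phi_l(j)$ and $\psi_l(j)$ are at most $(1+o(1))e_l(2j)$ as $j\to\infty$.*

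For $l=0$ use the space of linear functions, with $\phi_0=1$ and $\psi_0=0$. We put $e_0=1$.

For the step, start from the cells for $l-1$ and $J+3p$. Write $z_{[l]}=Bg$ with $g=\bar h_{l-1}/(1+\|\bar h_{l-1}\|)$. For each $j\le J$ choose

$$r=(2j/l)^{1/(l+1)},\qquad\nu=r^l/2,$$

so that $r^l=e_l(2j)$.

The function $(Bg)_H$ is $d^{-j-2p}$-close to $F^{l-1}_{j+3p}$. By (V), (R) and (A.1), each cell splits into

$$\exp O\big(d^{\,r^l+2c+\phi_{l-1}(j+3p)}\ln d\big) \tag{A.3}$$

cells on which $\rho(Bg)_H$ has diameter $O(d^{-j-p})$. Choose one network in each new cell. Let $F_j^l$ be spanned by the components of its $\rho(Bg)_H$, together with $F^l_{j-1}$, $F^{l-1}_{j+p}$ and $G$. By (A.2) and Lemma A.2, $\bar h_l$ is $d^{-j}$-close to $F_j^l$.

It remains to estimate $\dim G$. The weighted arithmetic-geometric mean inequality gives $e_{l-1}(2i)\le(r^{l-1}+2i/r)/l$. If $\sum i_s+(m-1)\nu\le j$, then $m\le lr+1$ and

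$$\sum_se_{l-1}(2i_s)\le\frac1l\Big(mr^{l-1}+\frac{2j-(m-1)r^l}r\Big)=r^l+\frac{r^{l-1}}l .$$

For any $\delta>0$ we have $\phi_{l-1}(i)\le(1+\delta)e_{l-1}(2i)+C_\delta$, with $C_\delta=0$ when $l=1$. Thus $mC_\delta=o(r^l)$, and $\chi(j+2\nu)\le(1+o(1))r^l$. The quantities $\phi_{l-1}(j+3p)$ and $\psi_{l-1}(j+3p)$ are $o(r^l)$. Together with (A.3), this completes the induction.

Finally, $u-u(0)=a^T\bar h_L$ is $d^{-j-1}$-close to $F^L_{j+p+1}$. Applying (V) with $j=\lceil\kappa/2\rceil$ proves Theorem 2.1(a) for finite $L$. □

### A.4 An unlimited number of blocks

Here we use induction on the accuracy, and treat all blocks at once. Let $J=\lceil\kappa/2\rceil$. For each network fix $B,S,g$ from Lemma A.1(ii), with $K=J+8p$.

**Lemma A.3.** *Let $j\le J$. Suppose that the assumptions of Section A.2 hold on a cell, with common spaces $F_1,\dots,F_{j-1}$. Put $\mu=2\nu+2c$. Then the cell splits into*

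$$\exp O\big(d^{\,\mu+\max(\mu,\chi(j+2\nu))}\ln d\big)$$

*cells. On each of them, $u-u(0)$ has diameter $O(d^{-j-p})$, and $g$ is $d^{-j}$-close to a common space $F_j\supset F_{j-1}$ of dimension $\dim F_{j-1}+O(d^{\max(\mu,\chi(j))})$. Here $F_0=\{0\}$.*

*Proof.* Let $S'$ consist of the columns of $S$ that multiply $y_{H^c}$. The nuclear norm of $S'R_m$ is at most $\|R_m\|_F$. Let $E_m$ have its first $M$ left singular vectors as columns, padded with zeros if necessary. Then $(I-E_mE_m^T)S'R_m$ has operator norm at most $\|R_m\|_F/M\le d^{-2\nu}\|R_m\|_F$. By Lemma A.2,

$$(I-E_mE_m^T)S'R_mg^{\otimes m}\quad\text{is $d^{-j}$-close to }G^-. \tag{A.4}$$

Consider the functions

$$w_0=(A_0x)_H+A_{HH^c}y_{H^c},\qquad w_1=a_0^Tx+a_{1,H^c}^Ty_{H^c},\qquad w_m=E_m^TS'R_mg^{\otimes m}\quad(2\le m\le j).$$

Together they have $O(M)$ components. They are $d^{-j-7p}$-close to the sum of $G$ and the linear functions. Use (V) to make their diameters $O(d^{-j-7p})$.

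At the cost of a further factor $\exp O(M^2\ln d)$, fix $A_{HH}$, $a_{1,H}$ and the functions $\rho_k'$, $k\in H$, to precision $d^{-j-9p}$. The number of cells is now as stated.

Take two networks in one cell, and mark the second with tildes. They satisfy

$$z_H=w_0+A_{HH}\rho(z_H),\qquad\tilde z_H=w_0+w+A_{HH}\rho(\tilde z_H),\qquad\|w\|=O(d^{-j-7p}),$$

where $w$ collects all differences in the data just fixed.

Subtracting the equations and using Lemma A.1(i) gives $\sup|z_H-\tilde z_H|=O(d^p)\|w\|$. The differentiated equations have the same form, with the additional term $A_{HH}\operatorname{diag}(\rho'(z_H)-\rho'(\tilde z_H))\partial\tilde z_H$. This term is $O(d^{3p})\|w\|$. Hence $\|z_H-\tilde z_H\|=O(d^{4p})\|w\|$, and (A.1) gives

$$\|y_H-\tilde y_H\|=O(d^{-j-2p}).$$

Since $u-u(0)=w_1+a_{1,H}^Ty_H$, the diameter bound follows.

Choose one network in each cell. Let $F_j$ be spanned by the components of its $y_H$ and $w_2,\dots,w_j$, together with $F_{j-1}$, $G^-$ and the linear functions. By (A.4) and Lemma A.2, $g=S(x,y)$ is $d^{-j}$-close to $F_j$. □

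We now solve this recursion. Note that

$$\omega_0:=\min_{m\ge2}\frac{m+1}{2\ln m}=\frac5{4\ln2},$$

where the minimum is over the integers. Fix $0<\omega<\omega_0$. Choose $\mu_0$ so that $\mu/2-c\ge\omega\mu/(2\omega_0)$ for all $\mu\ge\mu_0$. For large $J$ put

$$\mu_*=J/\ln^3J,\qquad \ell(\mu)=\ln\frac{\min(\mu,\mu_*)}{\mu_0},\qquad\vartheta=\omega\ell(\mu_*).$$

Define $\phi(j)>\mu_0$ by $j=\omega\phi(j)\ell(\phi(j))$. Then $\phi$ increases and $\phi(j)\le\phi(1)j$, where $\phi(1)$ is independent of large $J$.

At step $j$ take $\nu=\min(\phi(j)/2-c,\mu_*)$, so that $2\nu+2c\le\phi(j)$. We check that $\chi(j)\le\phi(j)$. Lemma A.3 then gives $\dim F_j=O(d^{\phi(j)})$, and the induction continues.

*Case 1: $\nu=\phi(j)/2-c$.* Write $\mu=\phi(j)$ and $\mu_s=\phi(i_s)$, and suppose that $\Sigma=\sum\mu_s>\mu$. With $p_s=\mu_s/\Sigma$ we have $\ell(\mu_s)>0$ and $\ell(\mu_s)\ge\ell(\mu)+\ln p_s$. Since $-\sum p_s\ln p_s\le\ln m$,

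$$\sum i_s=\omega\Sigma\sum p_s\ell(\mu_s)>\omega\mu\big(\ell(\mu)-\ln m\big)\ge j-(m+1)\nu .$$

Such indices are excluded from the maximum, so $\chi(j)\le\phi(j)$. In this case $j=O(\mu_*\ln\mu_*)$ as $J\to\infty$. Therefore $\chi(j+2\nu)\le\phi(1)j=o(J/\ln J)$.

*Case 2: $\nu=\mu_*$.* Now $\phi(j)=j/\vartheta$. Since $\mu\ln(\mu_*/\mu)\le\mu_*/\mathrm e$ and $\omega<\mathrm e$, we have $\vartheta\phi(i)\le i+\mu_*$ for every $i$. Thus $\chi(t)\le t/\vartheta$. This gives $\chi(j)\le\phi(j)$ and $\chi(j+2\nu)\le(J+2\mu_*)/\vartheta$.

After $J$ steps, the logarithm of the number of cells is $O(d^h)$, where

$$h=(1+o(1))\frac J{\omega\ln J}\qquad(J\to\infty).$$

On each cell, $u-u(0)$ has diameter at most $d^{-J}$ for large $d$. The number $\omega<\omega_0$ was arbitrary, and $J/(\omega_0\ln J)\sim e_\infty(\kappa)$. This proves Theorem 2.1(a) for $L=\infty$. □

## B Polynomials computed by residual networks

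Write $\tilde x=(x,1)$.

**Lemma B.1.** *Let $L\in\{1,2,\dots,\infty\}$. For large $\kappa$ there is an integer $\mu$, with $\mu\sim e_L(\kappa)$ as $\kappa\to\infty$, that has the following property. Fix $K$, and let $\iota\in\{0,1\}$. For every tensor with $|\Theta|\le d^{\mu-\kappa/2}$ there is a network $u$ with at most $L$ blocks such that*

$$\|u-\iota u^*-\langle\Theta,\tilde x^{\otimes\mu}\rangle\|=O(d^{-K}).$$

*Its squared hidden weights sum to $O(1/d)$, and $|a|\le1+\iota d^4/2$. In particular, $u\in\mathcal F^L_{d^4}$ for large $d$.*

*Proof.* The function $\sigma$ is not a polynomial, so for each $m$ there is $\beta$ with $\sigma^{(m)}(\beta)\ne0$. For any $s\ge m$, a Vandermonde system gives numbers $c_r$ with

$$\sum_{r=0}^sc_r\sigma(\beta+rt)=t^m+O(|t|^{s+1}).$$

By polarization, a fixed number of neurons computes $\Psi_m(t_1,\dots,t_m)=t_1\cdots t_m+O(|t|^{s+1})$, with gradient error $O(|t|^s)$. We take $s$ large in terms of $K$.

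Choose integers $m_l\ge2$, one for each block. Put $\mu_0=1$, $\mu_l=m_l\mu_{l-1}$ and $\tau_l=d^{-1-\mu_l/2}$. Let $V$ write $x/d$ into the first $d$ coordinates, and set $g_0=\tilde x/d$. The last coordinate of $g_0$ is supplied by the biases of block 1.

Block $l$ writes a vector $g_l$ into unused coordinates. Its components are

$$\tau_l\Psi_{m_l}(\tau_lg_{l-1,i_1},\dots,\tau_lg_{l-1,i_{m_l}}),$$

one for each index tuple. This takes $O(d^{\mu_l})$ weights of size $O(\tau_l)$, so $\pi_l=O(d^{-2})$. By induction,

$$\|g_l-d^{-t_l}\tilde x^{\otimes\mu_l}\|=O(d^{-K}),\qquad t_0=1,\quad t_l=m_lt_{l-1}+(m_l+1)(1+\mu_l/2).$$

Let $\mu$ and $t$ be the final values of $\mu_l$ and $t_l$. Since $\sum(m_l+1)/\mu_l\le3$, we get $t/\mu\le4+\frac12\sum(m_l+1)$. Hence the output weights $d^t\Theta$ have length at most one, provided that

$$\mu\Big(10+\sum_l(m_l+1)\Big)\le\kappa. \tag{B.1}$$

For finite $L$, take all $m_l$ equal to the largest integer that (B.1) allows. Then $\mu\sim(\kappa/L)^{L/(L+1)}$.

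For $L=\infty$, put $\bar\mu=\kappa/(\frac52\log_2\kappa+4\sqrt{\ln\kappa}+11)$. Choose $r$ with $\sqrt{\ln\kappa}\le\bar\mu4^{-r}<4\sqrt{\ln\kappa}$. Use $r$ blocks with $m_l=4$ and one block with $m_l=\lfloor\bar\mu4^{-r}\rfloor$. Then (B.1) holds, and $\mu\sim\bar\mu\sim e_\infty(\kappa)$.

To add $u^*$, let block 1 write $d^{-1}\sum_i\Psi_2(d^{-2}x_i,d^{-2}x_i)$ into one more coordinate. This adds $O(1/d)$ to $\pi_1$, and the coordinate equals $d^{-5}|x|^2+O(d^{-K-4})$. Give it the output weight $-d^4/2$ and adjust the output bias. □

*Proof of Theorem 2.1(b).* Write $x_I=\prod_{i\in I}x_i$. The $D=\binom d\mu$ monomials with $|I|=\mu$ are centered and orthogonal. They have a common variance of order $d^{-\mu}$.

The ball of radius $d^{\mu-\kappa/2}$ in $\mathbb R^D$ contains $2^D$ points at mutual distance at least half the radius. The corresponding polynomials are separated in standard deviation by a constant times $d^{(\mu-\kappa)/2}$. Apply Lemma B.1 with $\iota=0$ and $K=\kappa$. □

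## C Proof of Theorem 2.2

Let $P_n$ and $P_n'$ be the sample means over the $X_i$ and the $Y_i$. Write $|v|_1^2=\mathbb E|\nabla v(X)|^2$. Since $\nabla u_\lambda=-x/d$, and $\lambda d\,u_\lambda=1$ on $\partial\Omega$,

$$\widehat{\mathcal L}_\lambda(u_\lambda+v)-\widehat{\mathcal L}_\lambda(u_\lambda)=\tfrac12P_n|\nabla v|^2+\frac{\lambda d}2P_n'v^2+Z(v), \tag{C.1}$$

where

$$Z(v)=P_n'v-P_n\Big(v+\frac{x\cdot\nabla v}d\Big).$$

The divergence theorem gives $\mathbb EZ(v)=0$. Also, $Z$ vanishes on constants.

### C.1 Local fluctuations

**Lemma C.1.** *There is $C$, independent of $\kappa$ and $d$, with the following property. Let $\kappa$ be large and fixed, and put $\Delta=d^{(1+\eta/2)e_L(\kappa)/2+C}n^{-1/2}$. With probability tending to one, all $v\in\mathcal F^L_{d^q}-u_\lambda$ satisfy*

$$|Z(v)|+\big|P_n|\nabla v|^2-|v|_1^2\big|\le\Delta\max(|v|_1,n^{-1/2}).$$

*Proof.* Both sides ignore constants, so we may assume $\mathbb Ev(X)=0$. The Poincaré constant of a convex domain is at most its diameter divided by $\pi$ [19]. Hence $\mathbb Ev(X)^2\le|v|_1^2$. The divergence theorem applied to $xv^2$ then gives $\mathbb Ev(Y)^2\le2|v|_1^2$.

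Fix $r\ge n^{-1/2}$ and consider the functions with $|v|_1\le r$. We must bound three centered sample means. Their integrands are $v$ on the boundary, $v+x\cdot\nabla v/d$, and $|\nabla v|^2$. Each integrand has $L^2$ norm $O(d^pr)$ and supremum $O(d^{2p})$. It is also $O(d^p)$-Lipschitz in $v$ with respect to $\sup|\nabla v|$.

By Theorem 2.1(a) and monotonicity, this set has internal $2d^{-j}$-nets, for $1\le j\le\lceil\kappa\rceil$, of logarithmic size at most $d^{h(j)}$. Here

$$h(j)=(1+\eta/2)e_L(2j)+C_1,$$

and $C_1$ is independent of $\kappa$.

We chain along these nets. At level $j$ the increments of the integrands have supremum $O(d^{2p+1-j})$ and $L^2$ norm $O(d^pr)$. The last remainder is $O(d^p/n)$.

For $N$ functions with $L^2$ norm at most $s$ and supremum at most $b$, Bernstein's maximal inequality [18] bounds the expected largest deviation by a constant times

$$s\sqrt{\ln(2N)/n}+b\ln(2N)/n .$$

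Put $\bar h=h(\kappa/2)$. We estimate the two terms at level $j$.

- For $j\le\kappa/2$, the first term is $O(d^{p+\bar h/2}rn^{-1/2})$.
- For $j>\kappa/2$, we have $h(j)\le\bar h+j-\kappa/2$ when $\kappa$ is large. Bounding $s$ by the supremum, the first term is $O(d^{2p+1+\bar h/2}/n)$.
- The second term is always $O(d^{C_2}/n)$, where $C_2=2p+1+\sup_j(h(j)-j)$ is finite and independent of $\kappa$.

Since $1/n\le rn^{-1/2}$, the expected supremum is $O(d^{C_3+\bar h/2}rn^{-1/2})$, with $C_3$ independent of $\kappa$. Apply Markov's inequality with an extra factor $d$. A union bound over the $O(\ln d)$ dyadic values of $r$ between $n^{-1/2}$ and $d^{p+1}$ finishes the proof. □

### C.2 The minimal sampled loss

**Lemma C.2.** *Let $\kappa$ be large and fixed, and let $\mu$ be as in Lemma B.1. With probability tending to one,*

$$\inf_{\mathcal F^L_{d^q}}\widehat{\mathcal L}_\lambda\le\widehat{\mathcal L}_\lambda(u_\lambda)-2d^{\mu-6}/n .$$

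*Proof.* Put $k=\mu-2$ and $D=\binom dk$. For large $\kappa$ we have $\mu\ge7$ and $D^2=o(n)$. For $|I|=k$ let $v_I=(1-|x|^2)x_I$, and write $v_\alpha=\sum\alpha_Iv_I$. These functions vanish on $\partial\Omega$. A direct computation gives $Z(v_\alpha)=-\alpha\cdot\xi$, where

$$\xi=P_n\Xi,\qquad\Xi(x)=w(x)(x_I)_I,\qquad w(x)=\Big(1+\frac kd\Big)(1-|x|^2)-\frac{2|x|^2}d .$$

By sign changes and permutations of the coordinates, $\Xi(X)$ is centered and has covariance $(s^2/D)I$, where $s^2=\mathbb E|\Xi(X)|^2$. Also $|\Xi|\le3$ for large $d$.

The shell $1-5/d\le|x|^2\le1-4/d$ has probability bounded below, and $w\ge2/d$ on it. The radius and direction of $X$ are independent, and $\mathbb E\sum_IY_I^2\to1/k!$. Therefore $s^2\ge c_1d^{-2}$, with $c_1>0$ independent of $d$.

Now expand

$$n^2|\xi|^2=\sum_i|\Xi(X_i)|^2+\sum_{i\ne j}\Xi(X_i)\cdot\Xi(X_j).$$

The first sum has mean $ns^2$ and variance at most $9ns^2$. The second is centered and has variance at most $2n^2s^4/D$. Hence $n|\xi|^2/s^2\to1$ in probability.

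Let $\Gamma(x)=(\nabla v_I\cdot\nabla v_J)_{I,J}$. This matrix is positive semidefinite, and its trace is at most $2d+8\le6d$. By the same symmetries, $\mathbb E\Gamma$ is a multiple of the identity, so its norm is at most $6d/D$. Moreover, $\mathbb E\|P_n\Gamma-\mathbb E\Gamma\|_F^2\le36d^2/n$. Thus $P_n\Gamma$ has operator norm at most $7d/D$, with probability tending to one.

On these events take $\alpha=D\xi/(7d)$. The right side of (C.1) at $v_\alpha$ is at most

$$-\frac{D|\xi|^2}{14d}\le-\frac{c_2d^{\mu-5}}n .$$

We can write $v_\alpha=\langle\Theta,\tilde x^{\otimes\mu}\rangle$ with $|\Theta|=\sqrt{d+1}\,|\alpha|\le d^{\mu-\kappa/2}$. Lemma B.1 with $\iota=1$ and $K=2\kappa$, followed by a change of the output bias, gives a network within $O(d^{-2\kappa})$ of $u_\lambda+v_\alpha$. Since $\lambda\le n$, this changes (C.1) by at most $1/n$. □

### C.3 Conclusion

Work on the events of Lemmas C.1 and C.2. Let $\widehat u$ be any Deep Ritz solution. Put $v=\widehat u-u_\lambda$ and $r=\max(|v|_1,n^{-1/2})$, and note that $|v|_1^2=\mathcal E(\widehat u)$. By (C.1) and Lemma C.2,

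$$\tfrac12P_n|\nabla v|^2+Z(v)\le-d^{\mu-6}/n. \tag{C.2}$$

The left side of (C.2) is negative. By Lemma C.1, it follows that $\frac12|v|_1^2\le\Delta r$. Therefore

$$\mathcal E(\widehat u)\le\max(4\Delta^2,1/n)\le d^{(1+\eta)e_L(\kappa)}/n$$

when $\kappa$, and then $d$, is large.

On the other hand, (C.2) gives $|Z(v)|\ge d^{\mu-6}/n$. By Lemma C.1 again,

$$r^2\ge\frac{d^{2\mu-12}}{n^2\Delta^2}=\frac{d^{\,2\mu-(1+\eta/2)e_L(\kappa)-2C-12}}n .$$

Since $\mu\sim e_L(\kappa)$ and $C$ is independent of $\kappa$, the exponent is at least $(1-\eta)e_L(\kappa)$ for large $\kappa$. In particular $r>n^{-1/2}$, so $r^2=\mathcal E(\widehat u)$. This is the lower bound. □
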